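# THE EXACT $\phi$-MIXING RATE FOR $\sqrt n$-CONSISTENT ESTIMATION OF MEANS AND OF THE ENTROPY FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

Key Words: Central limit theorem; dependent samples; differential entropy; histogram; minimax rate; $\phi$-mixing.

## ABSTRACT

We determine which $\phi$-mixing rates guarantee $\sqrt n$-consistency. The condition is
$$\sum_{m\ge2}\frac{\phi(m)}{m\sqrt{\log m}}<\infty .$$
Under it, the partial sums $S_n$ of any centered, strictly stationary sequence with finite variance satisfy $ES_n^2/n\to\sigma^2<\infty$ and the central limit theorem. This lowers the critical rate in a theorem of Ibragimov (1975) from $(\log m)^{-2}$ to $(\log m)^{-1/2}$. For every rate violating the condition, we construct a two-valued sequence that mixes at least that fast and has $ES_n^2/n\to\infty$.

We then consider univariate densities with a regular logarithmic derivative and tails $O(|x|^{-\alpha})$, $\alpha>3$. Under the same condition, the histogram based entropy estimator is $\sqrt n$-consistent and asymptotically normal. When the condition fails, no estimator is uniformly $\sqrt n$-consistent. For rates that are $o((\log\log m)^{-2})$, the minimax error is $n^{-1/2}$ times the exponential of the $n$th partial sum of the series, up to constants in front and in the exponent. We also prove the order bound for the histogram estimator conjectured by Lim (2007).

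MATHEMATICS SUBJECT CLASSIFICATION: Primary 62G05, 60F05; Secondary 62G20, 60G10.

## 1. INTRODUCTION

Let $f$ be a probability density on the real line, with entropy $\mathbf H(f)=-\int f\log f$. Estimates of this functional enter goodness-of-fit tests and independent component analysis (Vasicek, 1976; Berrett, Samworth, and Yuan, 2019). Given observations $X_1,\dots,X_n$ with density $f$, let $\widehat f_n$ be their histogram with bin width $h$. The corresponding plug-in estimator is
$$\mathbf H_n=-\int\widehat f_n\log\widehat f_n=-\frac1n\sum_{i=1}^n\log\widehat f_n(X_i).$$

For independent observations, Györfi and van der Meulen (1987) proved almost sure consistency of a truncated form of $\mathbf H_n$. Hall (1990) and Hall and Morton (1993) expanded it around the sample mean
$$\mathbf H_n^*=-\frac1n\sum_{i=1}^n\log f(X_i),$$
which gives $\sqrt n$-consistency under tail and smoothness conditions. Efficient multivariate estimators and minimax rates were later found by Berrett et al. (2019) and by Han, Jiao, Weissman, and Wu (2020).

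Less is known for dependent observations. Young and Dunson (2019) studied the bias of nearest neighbor estimators for time series. Lim (2007) studied almost sure consistency of histogram estimators under $\phi$-mixing. He conjectured that the Hall–Morton expansion persists under $\rho$-mixing, and left open the mixing rate that his approach would need.

We will see that the expansion depends only on a variance bound for sample means. The main question is therefore when the sum $S_n$ of $n$ terms of a stationary sequence has variance $O(n)$. Ibragimov (1975) proved this, and the central limit theorem, when $\sum_j\rho(2^j)<\infty$. Bradley (1987) showed that this $\rho$-mixing rate cannot be weakened for the central limit theorem. For $\phi$-mixing, the inequality $\rho\le2\phi^{1/2}$ gives the classical condition
$$\sum_j\phi^{1/2}(2^j)<\infty. \tag{1}$$
We know of no weaker rate in the literature that covers all sequences with finite variance. Central limit theorems without a rate (Ibragimov, 1962; Peligrad, 1985; Utev, 1990) normalize by the standard deviation of $S_n$, and do not show that it is $O(\sqrt n)$.

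Suppose that $\phi(m)\le b(m)$, where $b$ decreases to zero, and put
$$\Lambda_n=\sum_{m=2}^n\frac{b(m)}{m\sqrt{\log m}}. \tag{2}$$
This paper shows that (1) can be replaced by $\Lambda_\infty<\infty$, and by no weaker condition on $b$. For $b(m)=(\log m)^{-\gamma}$, condition (1) requires $\gamma>2$, while the exact requirement is $\gamma>1/2$.

The same series governs entropy estimation. Consider the densities of Definition 2 below with tail index $\alpha>3$, and assume $b(m)=o((\log\log m)^{-2})$. Then the minimax error lies between constant multiples of $n^{-1/2}e^{c\Lambda_n}$ and $n^{-1/2}e^{C\Lambda_n}$, and $\mathbf H_n$ satisfies the upper bound.

The proof starts from Ibragimov's doubling argument, in which the growth of the variance is expressed through correlations between adjacent blocks of lengths $1,2,4,\dots$. That argument bounds each correlation separately. However, one $\phi$-mixing coefficient controls the whole future, and so constrains all of them together. Apart from a summable error, we show that $J$ successive scales contribute $\phi\sqrt J$ in total, in place of $J\sqrt\phi$.

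Section 2 contains the definitions and this joint bound. Section 3 proves the upper bounds for sample means and for $\mathbf H_n$. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. PRELIMINARIES

All stationary sequences are strictly stationary and indexed by the integers. For such a sequence, let $\mathcal F_k$ be the $\sigma$-field generated by the terms up to time $k$, and $\mathcal F^k$ the one generated by the terms from time $k$ on. Put
$$\phi(m)=\sup\big\{|P(B\mid A)-P(B)|:\ A\in\mathcal F_0,\ P(A)>0,\ B\in\mathcal F^m\big\},$$
and let $\rho(m)$ be the maximal correlation between $\mathcal F_0$ and $\mathcal F^m$.

We use three standard facts (Ibragimov, 1962; Lin and Lu, 1996). First, $\rho(m)\le2\phi^{1/2}(m)$. Second, $|P(B\mid\mathcal F_0)-P(B)|\le\phi(m)$ a.s. for $B\in\mathcal F^m$. Third, $|E(Y\mid\mathcal F_0)-EY|\le2\phi(m)\|Y\|_\infty$ a.s. for bounded $\mathcal F^m$-measurable $Y$.

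**Definition 1.** A *rate* is a nonincreasing sequence $b(m)\in[0,1]$, $m\ge1$, that tends to zero. The class $\mathcal M(b)$ consists of the stationary sequences with $\phi(m)\le b(m)$ for all $m$.

Some results require
$$b(m)=o\big((\log\log m)^{-2}\big). \tag{3}$$
If $\Lambda_\infty<\infty$, monotonicity gives $b(m)=O((\log m)^{-1/2})$, so (3) holds automatically.

**Definition 2.** For $\alpha>1$ and $L>0$, the class $\mathcal D(\alpha,L)$ consists of the positive, continuously differentiable densities on $\mathbb R$ such that
$$f(x)\le L(1+|x|)^{-\alpha}\quad\text{and}\quad\int f(x)\sup_{|y-x|\le1}\big|(\log f)'(y)\big|^2dx\le L .$$

For suitable $L$, this class contains any density satisfying the Hall–Morton conditions quoted by Lim (2007), with $\alpha$ the smaller of the two tail indices. It also contains any given Gaussian density when $L$ is large.

The letters $C$ and $c$ denote positive absolute constants. The letter $K$ denotes a constant that may depend on $b$, $\alpha$ and $L$. Their values may change from line to line.

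In the rest of this section, $\{\xi_t\}$ is a real stationary sequence with
$$\phi(1)\le\epsilon\le10^{-4}.$$
It will later be a sequence of separated block sums. The first lemma is the classical doubling bound.

**Lemma 1.** *If $Y_1,\dots,Y_q$ are centered, square integrable functions of $\{\xi_t\}$ on successive disjoint time intervals, then*
$$E\Big(\sum_iY_i\Big)^2\le(1+2\sqrt\epsilon)^{\lceil\log_2q\rceil}\sum_iEY_i^2 .$$

*Proof.* The sums $A$ and $B$ over the two halves satisfy $E(A+B)^2\le(1+2\sqrt\epsilon)(EA^2+EB^2)$. Repeat within each half. □

Part (a) of the next lemma is an inequality of Ottaviani type, as used by Peligrad (1985) and Utev (1990). Part (b) uses a stopping argument like that of the John–Nirenberg inequality. Its linear dependence on $\epsilon$ is essential below.

**Lemma 2.** *Let $\eta_t=g_t(\xi_t)$, $1\le t\le n$, be centered, with $|\eta_t|\le y$. Suppose that their sum over every subinterval has $L_2$ norm at most $\sigma>0$. Put $T_k=\eta_1+\dots+\eta_k$. Then*

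(a) $P\big(|T_n|>k(20\sigma+y)\big)\le4^{-k}$ *for $k=1,2,\dots$;*

(b) $|E(T_n\mid\mathcal F_0)|\le4\epsilon(20\sigma+y)$ *a.s.*

*Proof.* Fix $0\le k\le n$. Let $\tau$ be the first $t\in(k,n]$ with $|T_t-T_k|>20\sigma$, and put $\tau=\infty$ if there is none. By Chebyshev's inequality,
$$P(|T_n-T_t|\le10\sigma\mid\mathcal F_t)\ge0.99-\epsilon\ge0.98 .$$
Hence $0.98\,P(\tau<\infty)\le P(|T_n-T_k|>10\sigma)\le0.01$. Since $\{\tau<\infty\}\in\mathcal F^{k+1}$,
$$P(\tau<\infty\mid\mathcal F_k)\le1/4. \tag{4}$$
Start at time $0$ and restart the stopping rule each time it stops. The event in (a) requires at least $k$ stops, so (4) proves (a).

For (b), let $\Delta=\max_k\|E(T_n-T_k\mid\mathcal F_k)\|_\infty$, which is finite. Write $T_n-T_k=Y+Y'$, where
$$Y=T_{\tau\wedge n}-T_k,\qquad Y'=\sum_{t=k+1}^n\mathrm I(\tau=t)(T_n-T_t).$$
Conditioning the $t$th term on $\mathcal F_t$ and using (4) gives $|E(Y'\mid\mathcal F_k)|\le\Delta/4$. Therefore $|EY|=|EY'|\le\Delta/4$. The variable $Y$ is $\mathcal F^{k+1}$-measurable and bounded by $20\sigma+y$, so
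$$|E(Y\mid\mathcal F_k)|\le2\epsilon(20\sigma+y)+\Delta/4 .$$
Thus $\Delta\le2\epsilon(20\sigma+y)+\Delta/2$, which proves (b). □

To work with second moments only, we must control pairs of large values that occur close together.

**Lemma 3.** *Suppose that $E\xi_0^2\le1/32$. For $M\ge1$, write $d_*=\max(1,d/2)$ and*
$$Q(M)=\sum_{d\ge1}E\Big[|\xi_0\xi_d|\,\mathrm I\big(\xi_0^2>d_*,\ \xi_d^2>M^2d_*\big)\Big].$$
*Then $Q(M)\le C(\epsilon+M^{-2})^{1/4}$.*

*Proof.* For $l\ge0$, put $F_l=\{x:2^l<x^2\le2^{l+1}\}$, $p_l=P(\xi_0\in F_l)$ and $e_l=2^lp_l$. Then $\sum_le_l\le1/32$.

Fix $l$ and $i$. A pair with $\xi_0\in F_l$ and $\xi_d\in F_i$ contributes to $Q(M)$ only if
$$d\le D:=\lfloor4\min(2^l,2^i/M^2)\rfloor .$$
We may assume $D\ge1$. These pairs contribute at most $2q_{li}$, where
$$q_{li}=2^{(l+i)/2}\Sigma,\qquad\Sigma=\sum_{d=1}^DP(\xi_0\in F_l,\ \xi_d\in F_i).$$

Let $N_l$ and $N_i$ count the visits to $F_l$ and $F_i$ at times $1,\dots,2D$. Then $EN_l\le1/4$ and $EN_i\le1/(4M^2)$. For either count $N$, the conditional probability of a further visit, given the past at any time, is at most $EN+\epsilon\le1/2$. Consequently
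$$P(N\ge k)\le2^{1-k}EN,\qquad P(N\ge k\mid\mathcal F_0)\le(EN+\epsilon)^k. \tag{5}$$

The first inequality gives $EN^{4/3}\le EN^4\le C\,EN$. By stationarity and Hölder's inequality,
$$D\Sigma\le EN_lN_i\le CD\min\big(p_l^{1/4}p_i^{3/4},\ p_l^{3/4}p_i^{1/4}\big).$$
Hence $q_{li}\le C(e_l+e_i)2^{-|i-l|/4}$.

The second inequality in (5) gives $\Sigma\le2p_l(\epsilon+M^{-2})$, and so $q_{li}\le2e_l2^{|i-l|/2}(\epsilon+M^{-2})$. The geometric mean of the two bounds, with weights $3/4$ and $1/4$, yields
$$q_{li}\le C(e_l+e_i)\,2^{-|i-l|/16}(\epsilon+M^{-2})^{1/4}.$$
Summing over $l$ and $i$ completes the proof. □

The following lemma is the main step.

**Lemma 4.** *Suppose that $E\xi_0=0$ and $E\xi_0^2<\infty$, and put $s_j^2=E(\xi_1+\dots+\xi_{2^j})^2$. Let $J\ge2$ be an integer with $\epsilon\le(\log J)^{-2}$, and let*
$$\delta=\epsilon\sqrt J+J^{-1/8}.$$
*Then*
$$(1-C\delta)\,2^js_0^2\le s_j^2\le e^{C\delta}\,2^js_0^2,\qquad0\le j\le J .$$

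*Proof.* We may assume $s_0^2=1/32$. Define
$$w_j^2=s_j^2+2^j,\qquad U_j=\frac1{w_j}\sum_{t=1-2^j}^{0}\xi_t,\qquad V_j=\frac1{w_j}\sum_{t=1}^{2^j}\xi_t,\qquad r_j=EU_jV_j .$$
Then $w_{j+1}^2=2w_j^2(1+r_j)$ and $|r_j|\le2\sqrt\epsilon\le1/50$. We will show that
$$\sum_{j=0}^{J-1}|r_j|\le C\delta. \tag{6}$$
This suffices. Indeed, with $\kappa_j=s_j^2/(2^js_0^2)$, it places
$$\frac{32+\kappa_j}{33}=\prod_{i<j}(1+r_i)$$
between $e^{-C\delta}$ and $e^{C\delta}$, and the assertion follows with a larger $C$. Below, $j$ ranges over $0,\dots,J-1$.

*Step 1. Truncation.* Let $\xi_t(y)$ be the centered version of $\xi_t\mathrm I(|\xi_t|\le y)$. For an interval $I$, we claim that
$$\Big\|\sum_{t\in I}\xi_t(y)\Big\|_2\le Cw_l\qquad\text{if }|I|\le2^l\text{ and }y\ge2^{l/2}. \tag{7}$$
Since $w_{i+1}\ge1.4\,w_i$, the binary expansion of $|I|$ gives this bound for the untruncated sum. The removed part is controlled by Lemma 3:
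$$E\Big(\sum_{t\in I}|\xi_t|\,\mathrm I(|\xi_t|>2^{l/2})\Big)^2\le2^l\big(E\xi_0^2+2Q(1)\big)\le Cw_l^2 .$$
This proves (7).

Put $M=J^{1/4}$. Define $U_j'$ by replacing $\xi_t$ with $\xi_t(2^{j/2})$ in $U_j$. Define $V_j'$ by replacing $\xi_t$ with $\xi_t(M2^{j/2})$ in $V_j$. Let $U_j''=U_j-U_j'$ and $V_j''=V_j-V_j'$. These two remainders are the centered versions of variables bounded in absolute value by
$$\widetilde U_j=2^{-j/2}\sum_{t=1-2^j}^0|\xi_t|\,\mathrm I(|\xi_t|>2^{j/2}),\qquad
\widetilde V_j=2^{-j/2}\sum_{t=1}^{2^j}|\xi_t|\,\mathrm I(|\xi_t|>M2^{j/2}).$$
Summing a geometric series inside the expectation gives
$$\sum_jE\widetilde U_j\le C,\qquad\sum_jE\widetilde V_j\le C/M. \tag{8}$$
By (7) and Lemma 2(a), $P(|U_j'|>x)\le Ce^{-cx}$. Together with (8), this gives
$$E\max_j|U_j|\le C\log J. \tag{9}$$
We now bound the three terms of $r_j=EU_jV_j'+EU_j'V_j''+EU_j''V_j''$.

*Step 2. The main term.* Fix $u\in\mathbb R^J$, with Euclidean norm $|u|$. We have $\sum_ju_jV_j'=\sum_{t=1}^{2^{J-1}}\eta_t$, where
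$$\eta_t=\sum_{j:\,2^j\ge t}\frac{u_j}{w_j}\,\xi_t(M2^{j/2}).$$
For every $x$, $\sum_j2^{-j/2}|x|\,\mathrm I(|x|\le M2^{j/2})\le4M$. Hence $|\eta_t|\le8M\max_j|u_j|$.

Split an arbitrary subinterval of $[1,2^{J-1}]$ into its intersections with the intervals $(2^{l-1},2^l]$, $0\le l<J$. By (7), the sum of $\eta_t$ over the $l$th piece has $L_2$ norm at most
$$C\sum_{j\ge l}|u_j|\frac{w_l}{w_j}\le C\sum_{j\ge l}1.4^{\,l-j}|u_j| .$$
By Young's convolution inequality, the squares of these bounds sum to at most $C|u|^2$. There are at most $J$ pieces and $\sqrt\epsilon\log J\le1$, so the factor in Lemma 1 is bounded. Thus the sum over the whole subinterval has norm at most $C|u|$.

Lemma 2(b) now gives
$$\Big|\sum_ju_jE(V_j'\mid\mathcal F_0)\Big|\le C\epsilon\Big(|u|+M\max_j|u_j|\Big). \tag{10}$$
Outside one null set, (10) holds for all rational $u$, and hence for all $u$. We may therefore take the $\mathcal F_0$-measurable coefficients $u_j=U_j\operatorname{sgn}(EU_jV_j')$. Taking expectations and using $EU_j^2\le1$ and (9), we obtain
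$$\sum_j|EU_jV_j'|\le C\epsilon\big(\sqrt J+M\log J\big)\le C\epsilon\sqrt J .$$

*Step 3. The remaining terms.* By (7), $\|V_j''\|_2\le C$. Split according to whether $|U_j'|\le J^{1/8}$. By (8), the exponential tail of $U_j'$ and the Cauchy–Schwarz inequality,
$$\sum_jE|U_j'V_j''|\le CJ^{1/8}/M+CJe^{-cJ^{1/8}}\le CJ^{-1/8}.$$

Next, $|EU_j''V_j''|\le E(\widetilde U_j\widetilde V_j)+E\widetilde U_j\,E\widetilde V_j$. The product $\widetilde U_j\widetilde V_j$ contains at most $d$ pairs at lag $d$, and none unless $d<2^{j+1}$. In that case $2^j\ge d_*$. Since $\sum_{j:\,2^{j+1}>d}d\,2^{-j}\le4$, Lemma 3 and (8) give
$$\sum_j|EU_j''V_j''|\le4Q(M)+C/M\le C\big(\epsilon^{1/4}+J^{-1/8}\big).$$
Finally, $\epsilon^{1/4}=(\epsilon\sqrt J)^{1/4}(J^{-1/6})^{3/4}\le\delta$. This proves (6). □

## 3. SAMPLE MEANS AND THE HISTOGRAM BASED ENTROPY ESTIMATOR

We first treat sample means. Here $X_i$ may take values in any measurable space.

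**Theorem 1.** *Let $\{X_i\}\in\mathcal M(b)$, and let $g$ be a real function with $Eg(X_1)=0$ and $Eg^2(X_1)<\infty$. Put $S_n=\sum_{i=1}^ng(X_i)$.*

(i) *If $b$ satisfies (3), then for all $n$,*
$$ES_n^2\le Kn\,e^{C\Lambda_n}\,Eg^2(X_1).$$

(ii) *If $\Lambda_\infty<\infty$, then $ES_n^2/n$ has a finite limit $\sigma^2\ge0$, and $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$. If also $ES_n^2\to\infty$, then $\sigma>0$.*

*Proof.* Assume $Eg^2(X_1)=1$, and write $v(n)=\|S_n\|_2/\sqrt n$. Put $\ell_r=2^{4^r}$.

Fix a large $r$, and cut time into blocks of length $\ell=\ell_r$. Let $m=\ell_{r-1}=\ell^{1/4}$. Let $\xi_t$ be the sum of $g(X_i)$ over the first $\ell-m$ times of block $t$, and $\xi_t'$ the sum over the last $m$ times. Each of these two sequences is stationary, with first mixing coefficient at most $\epsilon=b(m)$.

Take $J=3\cdot4^r$, so that $2^J\ell_r=\ell_{r+1}$. By (3), the hypotheses of Lemma 4 hold for all $r\ge r_0$, where $r_0\ge2$ depends only on $b$. For $0\le j\le J$, Lemma 1 and $\|\xi_t'\|_2\le m$ give
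$$\frac{\|\xi_1'+\dots+\xi_{2^j}'\|_2}{\sqrt{2^j\ell}}\le1.02^{J/2}\,\ell^{-1/4}\le\ell^{-1/5}.$$
Applying Lemma 4 to $\{\xi_t\}$, we obtain, for $0\le j\le J$,
$$(1-C\delta_r)v(\ell_r)-2\ell_r^{-1/5}\le v(2^j\ell_r)\le e^{C\delta_r}\big(v(\ell_r)+2\ell_r^{-1/5}\big), \tag{11}$$
where $\delta_r=2^rb(\ell_{r-1})+2^{-r/4}$.

The sum of $1/(k\sqrt{\log k})$ over $\ell_{r-2}<k\le\ell_{r-1}$ is at least $c2^r$. Since $b$ is nonincreasing,
$$\sum_{r\ge r_0:\ \ell_r\le n}\delta_r\le C\Lambda_n+C .$$
For $n\le\ell_{r_0}$, use $v(n)\le\sqrt n$. Iterating (11) then proves (i) when $n$ is a power of two. The binary expansion of $n$ and the triangle inequality give (i) in general.

Now let $\Lambda_\infty<\infty$. Then $v$ is bounded and $\sum_r\delta_r<\infty$. By (11), the quantities $\max_{j\le J}|v(2^j\ell_r)-v(\ell_r)|$ are summable in $r$. Hence $v(2^i)$ converges to some $\sigma$.

Fix an integer $q$. Split $q2^i$ observations into $q$ blocks of length $2^i$, and delete the last $i$ terms of each. This changes each block sum by at most $i$ in $L_2$, and the shortened sums have correlations at most $2b^{1/2}(i)$ in absolute value. Thus $v(q2^i)\to\sigma$ as $i\to\infty$.

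For any fixed $q_0$, every large $n$ can be written as $q2^i+k$ with $q_0\le q<2q_0$ and $0\le k<2^i$. By (i), $\limsup_n|v(n)-\sigma|\le Kq_0^{-1/2}$. Therefore $v(n)\to\sigma$.

We finish with two classical results for centered stationary $\phi$-mixing sequences with $ES_n^2\to\infty$ (Ibragimov and Linnik, 1971, Theorems 18.2.3 and 18.5.1). The first states that $ES_n^2/n$ is slowly varying. The second states that $S_n/\|S_n\|_2$ is asymptotically standard normal if a moment of order greater than two is finite.

If $\sigma=0$, iterating the left inequality in (11) from $r$ to infinity gives $v(\ell_r)=O(\ell_r^{-1/5})$. This contradicts slow variation, so $ES_n^2$ cannot tend to infinity.

For bounded $g$, the central limit theorem follows from the second result when $\sigma>0$, and is immediate when $\sigma=0$. For general $g$, approximate in $L_2$ by bounded centered functions. By (i), the corresponding sums $S_n/\sqrt n$ converge in $L_2$ uniformly in $n$. The limiting variances therefore converge, and the central limit theorem passes to $g$. □

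We turn to $\mathbf H_n$, built on the bins $((k-1)h,kh]$, $k\in\mathbb Z$. Let $\Gamma_n\le n$ be the smallest number such that
$$\operatorname{Var}\Big(\sum_{i=1}^ng(X_i)\Big)\le n\,\Gamma_n\operatorname{Var}g(X_1)$$
for all square integrable $g$.

**Theorem 2.** *Let $\{X_i\}$ be stationary with marginal density $f\in\mathcal D(\alpha,L)$.*

(i) *For $\alpha>1$ and $0<h\le1$, with $K$ depending only on $\alpha$ and $L$,*
$$E|\mathbf H_n-\mathbf H_n^*|\le K\Big\{\Big(\frac{\Gamma_n}{nh}\Big)^{1-1/\alpha}+h^2\Big\}. \tag{12}$$

(ii) *Let $\alpha>3$ and $h=n^{-\kappa}$, where $1/4<\kappa<(\alpha-2)/(2\alpha-2)$. Let $\{X_i\}\in\mathcal M(b)$, where $b$ satisfies (3). Then, with $K$ depending also on $\kappa$,*
$$E|\mathbf H_n-\mathbf H(f)|\le Kn^{-1/2}e^{C\Lambda_n}.$$
*If moreover $\Lambda_\infty<\infty$, then $\sqrt n\,(\mathbf H_n-\mathbf H(f))$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=\lim_n n\operatorname{Var}\mathbf H_n^*$.*

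*Proof.* For a bin $A$, let $p_A=\int_Af$, and let $\mu_n(A)$ be its empirical frequency. Put $f_h=p_A/h$ on $A$. Then
$$\mathbf H_n^*-\mathbf H_n=\sum_A\mu_n(A)\log\frac{\mu_n(A)}{p_A}+\frac1n\sum_{i=1}^n\log\frac{f_h(X_i)}{f(X_i)}\equiv\mathbf R_1+\mathbf R_2 .$$

With $Z_A=\mu_n(A)/p_A$, the term $\mathbf R_1$ is the sum of the nonnegative variables $p_A(Z_A\log Z_A-Z_A+1)$. Since $EZ_A=1$, Jensen's inequality gives
$$EZ_A\log Z_A\le\log EZ_A^2\le\log\Big(1+\frac{\Gamma_n}{np_A}\Big).$$
Put $u=\Gamma_n/(nh)$. The function $y\log(1+u/y)$ increases in $y$, and $f_h(x)\le K|x|^{-\alpha}$. Rescaling $x$ by $u^{-1/\alpha}$ therefore gives
$$E|\mathbf R_1|\le\int f_h\log(1+u/f_h)\le Ku^{1-1/\alpha}.$$

Let $\omega_A$ be the oscillation of $\log f$ on $A$. Then $|\log(f/f_h)|\le\omega_A$ on $A$, and Definition 2 gives $\sum_Ap_A\omega_A^2\le Lh^2$. Also,
$$\int_A|f-f_h|=2\int_A(f-f_h)_+\le2p_A\omega_A .$$
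Since relative entropy is nonnegative,
$$0\le-E\mathbf R_2\le\int(f-f_h)\log(f/f_h)\le2Lh^2 .$$
Moreover, $\operatorname{Var}\mathbf R_2\le Lh^2\Gamma_n/n$. Hence $E|\mathbf R_2|\le K(h^2+\Gamma_n/n)$. As $\Gamma_n/n\le\min(1,u)\le u^{1-1/\alpha}$, this proves (i).

In (ii), Theorem 1 gives $\Gamma_n\le Ke^{C\Lambda_n}$. This bound is $n^{o(1)}$, because $\Lambda_n\le C\sqrt{\log n}$. The choice of $\kappa$ gives $2\kappa>1/2$ and $(1-\kappa)(1-1/\alpha)>1/2$, so the right side of (12) is $o(n^{-1/2})$, uniformly over the class. The tail bound on $f$ gives $\int f\log^2f\le K$. Both assertions now follow from Theorem 1 with $g=-\log f-\mathbf H(f)$. □

The sequence $\Gamma_n$ is also bounded under $\rho$-mixing with $\sum_j\rho(2^j)<\infty$ (Ibragimov, 1975; Lin and Lu, 1996, Section 2.2). In that case, (12) gives
$$\mathbf H_n=\mathbf H_n^*+O_p\big((nh)^{-1+1/\alpha}+h^2\big).$$
This is the bound conjectured in Section 5 of Lim (2007), with the smoothing term $h^2$ included. That term appears in his derivation, though not in his displayed formula, and it is already present for independent samples.

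## 4. LOWER BOUNDS

We construct sequences with a small drift at each time scale. The drifts reinforce one another in a sample mean, so their amplitudes add. In the mixing coefficient, only the squares of the amplitudes add. Arranging the drifts in layers then makes their effects multiply.

Let $a_j\in[0,1]$ for $j\ge1$. Let $\mathcal G_1<\dots<\mathcal G_R$ be disjoint intervals of positive integers, the last of which may be infinite. The case $R=0$ is allowed. Let $G_t^r$, $0\le r\le R$, $t\in\mathbb Z$, be independent standard normal variables.

For a real parameter $\lambda$, put $W_t^R=\lambda$. Define the layers in decreasing order by
$$Y_t^r=G_t^r+W_t^r,\qquad W_t^{r-1}=\sum_{j\in\mathcal G_r}a_j2^{-j}\operatorname{sgn}\big(Y_{t-1}^r+\dots+Y_{t-4^j}^r\big). \tag{13}$$
The vector sequence $Y_t=(Y_t^0,\dots,Y_t^R)$ is stationary. Given its past, $Y_t$ is normal with identity covariance and mean $(W_t^0,\dots,W_t^R)$.

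The next proof compares two conditional laws through square summable differences, an idea familiar from chains with infinite memory (Johansson and Öberg, 2003).

**Lemma 5.** *For every $\lambda$, every integer $i\ge0$ and every $m\ge4^i$, the sequence $\{Y_t\}$ satisfies*
$$\phi(m)\le2\Big(\sum_{j\ge i}a_j^2\Big)^{1/2}.$$

*Proof.* Let $y$ and $y'$ be two values of the past $(Y_t)_{t\le0}$. Let $P_{y,y'}$ be the law of $(Y_t)_{t\ge1}$ generated by (13) when the terms with $j<i$ read this past from $y$, and those with $j\ge i$ read it from $y'$. Thus $P_{y,y}$ is the conditional law given the past $y$.

Along any common trajectory, the conditional means at time $t$ under $P_{y,y}$ and $P_{y,y'}$ differ in Euclidean norm by at most
$$2\sum_{j\ge i}a_j2^{-j}\,\mathrm I(t\le4^j).$$
The squares of these bounds, summed over $t\ge1$, equal
$$4\sum_{j,k\ge i}a_ja_k2^{-|j-k|}\le12\sum_{j\ge i}a_j^2 .$$
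By the chain rule, the relative entropy between the two laws is at most $6\sum_{j\ge i}a_j^2$. By Pinsker's inequality, their total variation distance is at most $2(\sum_{j\ge i}a_j^2)^{1/2}$.

Next generate $P_{y,y'}$ and $P_{y',y'}$ from the same variables $G_t^r$. If no group contains an index below $i$, the two sequences coincide. Otherwise, let $\mathcal G_r$ be the last group that does. The layers $r,\dots,R$ agree at all positive times. Layer $r-1$ agrees after time $\max\{4^j:j\in\mathcal G_r,\ j<i\}$. Each earlier group $\mathcal G_s$ contains only indices below $i$, and delays agreement by at most $\max_{j\in\mathcal G_s}4^j$. So all layers agree after time $\sum_{j<i}4^j$, which is less than $m$.

It follows that the conditional laws of $(Y_t)_{t\ge m}$ given any two pasts are within the stated distance. Averaging over $y'$ proves the lemma. □

**Theorem 3.** *Let $b$ be any rate, let $\alpha>1$, and let $L$ be sufficiently large, depending on $\alpha$.*

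(i) *For each $n\ge16$, there are two sequences in $\mathcal M(b)$, with marginal densities in $\mathcal D(\alpha,L)$, such that every estimator $\widehat H$ based on $X_1,\dots,X_n$ satisfies*
$$P\big(|\widehat H-\mathbf H(f)|\ge K^{-1}n^{-1/2}e^{c\Lambda_n}\big)\ge1/4$$
*for at least one of them.*

(ii) *For each $n\ge16$, some $\{0,1\}$-valued sequence in $\mathcal M(b)$ has $\operatorname{Var}(X_1+\dots+X_n)\ge cn\,e^{c\Lambda_n}$.*

(iii) *If $\Lambda_\infty=\infty$, there is a single $\{0,1\}$-valued sequence in $\mathcal M(b)$ with $\operatorname{Var}(X_1+\dots+X_n)/n\to\infty$.*

*Proof. Step 1. The amplitudes.* Let $k\ge1$ be the largest integer with $4^{2^k}\le n$. Put $\beta_s=b(4^{2^{s+1}})$ for $0\le s<k$, and $\beta_k=0$. Define
$$a_j=\tfrac12\,2^{-s/2}(\beta_s-\beta_{s+1}),\qquad2^s\le j<2^{s+1},\quad0\le s<k, \tag{14}$$
and $a_j=0$ for $j\ge2^k$. For $2^s\le i<2^{s+1}$ with $s<k$,
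$$4\sum_{j\ge i}a_j^2\le\beta_s^2\le b(4^{i+1})^2 .$$
Apply Lemma 5 with $4^i\le m<4^{i+1}$, noting that the sum for $i=0$ equals that for $i=1$. It gives $\{Y_t\}\in\mathcal M(b)$ for every $\lambda$ and every choice of groups.

The terms of (2) with $4^{2^{s+1}}\le m<4^{2^{s+2}}$ sum to at most $C2^{s/2}\beta_s$. Summation by parts therefore gives
$$\sum_ja_j=\frac12\sum_{s<k}2^{s/2}(\beta_s-\beta_{s+1})\ge c\sum_{s<k}2^{s/2}\beta_s\ge c\Lambda_n-C. \tag{15}$$
Form successive groups from $1,\dots,2^k-1$, closing a group as soon as its amplitudes sum to at least $5$. Discard any unfinished group. Each group has sum at most $6$, so $2^R\ge ce^{c\Lambda_n}$.

*Step 2. A small shift is amplified.* Construct the sequences with parameters $0$ and $\lambda=1/(2\sqrt n)$ from the same normal variables. Let $\Delta_t^r$ be the increase in $W_t^r$ when the parameter changes from $0$ to $\lambda$. Since (13) is monotone, $\Delta_t^r\ge0$.

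For $j\in\mathcal G_r$, both sequences satisfy $|W_t^r|\le2^{-j}$. For $r<R$, this holds because all indices in $\mathcal G_{r+1}$ exceed $j$. For $r=R$, it holds because $4^j\le n$. Hence
$$2^{-j}\big(Y_{t-1}^r+\dots+Y_{t-4^j}^r\big)=N+2^j\overline W,\qquad|2^j\overline W|\le1,$$
where $\overline W$ is the average of $W^r$ over the window. The variable $N$ is standard normal and independent of both versions of $W^r$.

The function $x\mapsto E\operatorname{sgn}(N+x)$ has derivative greater than $0.4$ on $[-1,1]$. By stationarity,
$$E\Delta_0^{r-1}\ge0.4\sum_{j\in\mathcal G_r}a_j\,E\Delta_0^r\ge2E\Delta_0^r. \tag{16}$$
Let $\theta(\lambda)=P(Y_0^0>0)$. Since $|W_t^0|\le1$, the same argument gives
$$\theta(\lambda)-\theta(0)\ge0.2\,E\Delta_0^0\ge0.2\cdot2^R\lambda\ge cn^{-1/2}e^{c\Lambda_n}. \tag{17}$$

*Step 3. The shift is hard to detect.* We have $\sum_{j<2^k}4^j\le n$. So $(Y_1^0,\dots,Y_n^0)$ is a fixed function of $(Y_t^R)_{-n<t\le n}$ and of independent noise whose law does not involve the parameter. The relative entropy between its two laws is at most $n\lambda^2=1/4$. Their total variation distance is thus less than $1/2$.

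Let $f_0$ be the density proportional to $(1+x^2)^{-\alpha/2}$. Choose a smooth, compactly supported $\psi$ with $\int\psi=0$ and $\int\psi\log f_0\ne0$. After multiplying $\psi$ by a small constant, the functions $f_\theta=f_0+\theta\psi$, $0\le\theta\le1$, are positive densities, and
$$\frac{d}{d\theta}\mathbf H(f_\theta)=-\int\psi\log f_\theta$$
is bounded away from zero. All these densities belong to $\mathcal D(\alpha,L)$ for large $L$.

Given $\{Y_t\}$, draw the $X_t$ independently, from $f_1$ if $Y_t^0>0$ and from $f_0$ otherwise. This increases neither the mixing coefficients nor the total variation distance. The two marginal densities are $f_{\theta(0)}$ and $f_{\theta(\lambda)}$. By (17), their entropies differ by at least $K^{-1}n^{-1/2}e^{c\Lambda_n}$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), every estimator errs by at least half this difference, with probability at least $1/4$, under one of the two laws. This proves (i).

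The same argument applies to the sample mean of $\mathrm I(Y_t^0>0)$, which is an unbiased estimator of $\theta$. With (17), it proves (ii).

*Step 4. A single sequence.* Let $\Lambda_\infty=\infty$. Use (14) with $k=\infty$, and take $R=1$, $\mathcal G_1=\{1,2,\dots\}$ and parameter $0$. Since $\beta_s\to0$, the summation in (15) gives $\sum_ja_j=\infty$. As before, $X_t=\mathrm I(Y_t^0>0)$ defines a sequence in $\mathcal M(b)$.

Given $n$, add $\lambda=1/(2\sqrt n)$ to $G_t^1$ for $-n<t\le n$. No term of (13) decreases. For $1\le t\le n$, the calculation of Step 2 applies to the terms with $4^j\le n$. Hence the mean of $X_1+\dots+X_n$ increases by at least $0.08\,n\lambda\sum_{4^j\le n}a_j$.

The likelihood ratio of this shift has variance $e^{2n\lambda^2}-1<1$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}(X_1+\dots+X_n)\ge cn\Big(\sum_{4^j\le n}a_j\Big)^2,$$
which proves (iii). □

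Theorems 2 and 3 together give the following result.

**Corollary 1.** *Let $\alpha>3$, let $L$ be sufficiently large, and let $b$ be a rate. Put*
$$\mathcal R_n=\inf_{\widehat H}\ \sup\ E|\widehat H-\mathbf H(f)|,$$
*where the supremum is over the sequences in $\mathcal M(b)$ with marginal density $f\in\mathcal D(\alpha,L)$. Then*
$$\mathcal R_n=O(n^{-1/2})\quad\text{if and only if}\quad\sum_{m\ge2}\frac{b(m)}{m\sqrt{\log m}}<\infty .$$
*If $b$ satisfies (3), then for $n\ge16$,*
$$K^{-1}e^{c\Lambda_n}\le\sqrt n\,\mathcal R_n\le Ke^{C\Lambda_n}.$$

## 5. DISCUSSION

For rates with $b(m)=(\log m)^{-\gamma}$ for large $m$, Corollary 1 gives three regimes. If $\gamma>1/2$, dependence changes the minimax error only by a constant factor. If $\gamma=1/2$, the factor lies between two positive powers of $\log n$. If $0<\gamma<1/2$, the logarithm of the factor is of exact order $(\log n)^{1/2-\gamma}$. The same bin width gives the upper bound in every regime, so the mixing rate need not be known.

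The necessity statements concern what a rate can guarantee. A particular sequence may mix more slowly and still have $\sqrt n$-consistent sample means.

Theorem 1 also bears on the conjecture of Ibragimov and Linnik (1971) that every stationary $\phi$-mixing sequence with finite variance and $\operatorname{Var}S_n\to\infty$ obeys the central limit theorem. It proves that conclusion whenever $\Lambda_\infty<\infty$. We make no claim about the conjecture at slower rates. The binary sequence in Theorem 3(iii) is bounded, so its sums are asymptotically normal, but on a scale larger than $\sqrt n$.

Some questions are left open. The constants $c$ and $C$ in the exponents are not matched, and we have not determined the growth of the variance for rates so slow that (3) fails. The bound (12) gives the order of the Hall–Morton remainder but not its leading constant. It avoids the higher moment comparisons proposed by Lim (2007), and does not establish them. Finally, Theorem 1 holds on any sample space, but our entropy results are for one dimension.
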